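\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}

\title{How Often Must a Markov Decision Problem Be Recompressed?\\ Tight Horizon Bounds for Few Bottlenecks with Few Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision problem that is cut into clusters by bottleneck states can be solved by \emph{recompression}: solve the clusters given the bottleneck values, add the resulting policy to a pool, solve the coarse problem defined by the pool, and repeat. We bound the number of rounds when compression and both solves are exact. Let rewards lie in $[-1,1]$ and let $H$ be the horizon. Suppose there are at most $(\log H)^c$ bottlenecks, each with at most $d$ others as exits, where $c,d\ge2$ are fixed. If no policy is discarded, the worst-case number of rounds needed for accuracy $\eps\in[1/H,1]$ is
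\[
\exp\Theta\bigl((\log H)^{d/(d+1)}(\log\log H)^{1/(d+1)}\bigr).
\]
The upper bound does not depend on the size of the clusters. The matching examples have many actions; with one more exit they have polylogarithmic size. If only the newest policy is kept, $H^{\Omega(1)}$ rounds can be needed. We also construct $2^n$ problems with $O(n^3)$ states, bounded pathwidth and horizon $2^{O(n^2)}$ that differ in a single reward. Each needs more than $2^{n-1}$ rounds, even if its pool starts with every policy found for the others.
\end{abstract}

\section{Introduction}

Decomposition methods for Markov decision processes (MDPs) use the fact that clusters of states decouple once the values on their boundaries are known \cite{KC,DL,Haus,Parr}. Those values are not known at the start, so the methods iterate. Bouvrie and Maggioni \cite{BM} built a multiscale framework on this idea. Local policies are compressed into the actions of a coarse MDP on the bottleneck states, and can be transferred between problems. They bound the cost of one iteration, and obtain a total cost by assuming that few iterations are needed.

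The best variant in their gridworld experiment, called \texttt{cr}, solves the clusters to convergence and then recompresses with the new policy added to a pool. Their convergence theorem does not address this variant. In its exact form it is at least as fast as value iteration, so $O(H\log(H/\eps))$ rounds give accuracy $\eps$ when the horizon is $H$. Lower bounds for policy iteration do not show that this is sharp. They rely on dropping and rediscovering the same actions many times, which a growing pool prevents.

We ask how few rounds the pool and the bottleneck structure can guarantee. All results concern exact compression with exact local and coarse solves. An \emph{exit} of a bottleneck is another bottleneck that can be the next one visited. We make three contributions.
\begin{itemize}
\item With $k$ bottlenecks, a fixed number $d$ of exits and no discarding, the number of rounds is at most $\exp O\bigl(L^{d/(d+1)}(\log kL)^{1/(d+1)}\bigr)$, where $L=\log(2kH^2/\eps)$. The dependence on the horizon is therefore smaller than any power.
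\item For each $d\ge2$ this bound is attained, up to the constant in the exponent, with $k\le(\log H)^2$. No bound polynomial in $k$ and $\log H$ is possible.
\item Recompression can take $\exp\Omega(|S|^{1/3})$ rounds on a statespace $S$ of bounded pathwidth with a long horizon. This remains so after transfer from exponentially many problems that have the same dynamics and differ in one reward.
\end{itemize}

Both bounds come from one geometric constraint. A new coarse action helps only if it beats every stored action at the current values. Useful actions and the values that produced them therefore form a separated monotone set in $d$ dimensions. Such a set can be large only if the values occasionally make very long jumps. The upper bound shows that the horizon limits these jumps. The lower bound is a counter that supplies just enough of them, using each exit to watch a different range of digits.

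Section~\ref{sec:prelim} defines the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:transfer} treats transfer and discarding. Earlier work is compared in Section~\ref{sec:related}, and Section~\ref{sec:disc} lists what remains open. Four auxiliary propositions are proved in the Appendix.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Bottlenecks and Coarse Actions}

We consider finite MDPs with rewards in $[-1,1]$. The discount factors may depend on the transition and are at most $1-1/H$, where $H\ge2$ is the \emph{horizon}. We read discounting as a jump to a state $\dagger$ of value $0$, and identify terminal states of value $0$ with $\dagger$. Let $\B$ be a set of $k$ other states, the \emph{bottlenecks}. The connected components of the remaining states are the interiors of the \emph{clusters}.

A stationary policy, possibly stochastic, induces a \emph{coarse action} $a$ at each $s\in\B$: follow the policy until the first positive time in $\B\cup\{\dagger\}$. Let $r_a$ be the expected reward and $p_a$ the law of the endpoint, so that $p_a(\dagger)\ge1/H$. In the notation of \cite{BM}, $p_a(y)=\widetilde P(s,a,y)\widetilde\Gamma(s,a,y)$ for $y\in\B$. For $V\in\R^{\B}$, extended by $V(\dagger)=0$, define the advantage and the Bellman operator by
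\[
A(a,V)=r_a+\sum_y p_a(y)V(y)-V(s),\qquad (FV)(s)=V(s)+\max_a A(a,V).
\]
The map $F$ is monotone and contracts the supremum norm $\|\cdot\|$ by the factor $1-1/H$. Its fixed point $V^*$ is the optimal value function restricted to $\B$.

An \emph{exit} of $s$ is a state $y\in\B\setminus\{s\}$ with $p_a(y)>0$ for some coarse action $a$ at $s$. An MDP \emph{has $d$ exits} if every bottleneck has at most $d$.

\subsection{Recompression}

A \emph{pool} is a finite nonempty set of policies. It defines a coarse MDP on $\B$, whose actions at $s$ are those induced by the policies in the pool. Different bottlenecks may use different policies.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Recompression.} Given a pool $\Pi_0$, let $V_0$ be the optimal value function of its coarse MDP. In round $t=1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item Solve every cluster optimally with boundary values $V_{t-1}$, and act greedily at the bottlenecks. This gives a deterministic policy $\sigma_t$ whose coarse actions maximize $A(\cdot,V_{t-1})$.
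\item Set $\Pi_t=\Pi_{t-1}\cup\{\sigma_t\}$.
\item Let $V_t$ be the optimal value function of the coarse MDP of $\Pi_t$.
\end{enumerate}
\end{minipage}}
\end{center}

Round $t$ leads from \emph{time} $t-1$ to time $t$. Let $T(\eps)$ be the least $t$ with $\|V^*-V_t\|\le\eps$. A run \emph{with discarding} replaces Step~2 by any choice with $\sigma_t\in\Pi_t\subseteq\Pi_{t-1}\cup\{\sigma_t\}$, for example $\Pi_t=\Pi_0\cup\{\sigma_t\}$. In either case the usual policy improvement argument gives
\begin{equation}\label{eq:mono}
-H\le V_{t-1}\le FV_{t-1}\le V_t\le V^*\le H .
\end{equation}

Algorithm~1 is an exact version of \texttt{cr}. The implementation in \cite{BM} also mixes each policy with the uniform one, and turns moves that leave a cluster into self-loops. We omit both devices because they perturb the coarse values.

\section{An Upper Bound on the Number of Rounds}\label{sec:upper}

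In this section $C$ denotes constants that depend only on $d$.

\begin{theorem}\label{thm:upper}
Let the MDP have $k$ bottlenecks and $d\ge1$ exits. Let $0<\eps\le1$ and $L=\log(2kH^2/\eps)$. For every initial pool and every way of breaking ties, Algorithm~1 without discarding satisfies
\[
T(\eps)\le\exp\bigl(C\,L^{d/(d+1)}(\log kL)^{1/(d+1)}\bigr).
\]
\end{theorem}

By the weighted AM--GM inequality, this implies $T(\eps)\le(2k)^{O_{d,\eta}(1)}(H/\eps)^\eta$ for every $\eta>0$. The proof uses two propositions. The first lets us measure changes of value in a way that does not deteriorate with the horizon.

\begin{proposition}\label{prop:var}
Let $P$ be the transition matrix on $\B$ of a coarse policy, and let $\mu=\mathbf 1^\top(I-P)^{-1}$. If $\Delta\ge0$ and $\Delta\ge P\Delta$, then
\[
\sum_{s\in\B}\mu(s)\sum_{y\in\B\cup\{\dagger\}}P(s,y)\,|\Delta(y)-\Delta(s)|\le3k^2\|\Delta\| .
\]
\end{proposition}

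The second says that a large separated monotone set must be very sparse at one of $d$ prescribed scales.

\begin{proposition}\label{prop:pack}
Let $\mathcal X\subset[0,1]^d\times\R^d$ be finite, with $\langle g-g',z-z'\rangle\ge1$ for all distinct $(g,z),(g',z')\in\mathcal X$. Let $\cov(R)$ be the least number of sets of diameter at most $R$ that cover the points $z$. If $R_0=1$, $R_{i+1}\ge2R_i$ and $R_{d+1}=\infty$, then
\[
|\mathcal X|\le C\sum_{i=0}^{d}R_i^{3d}\cov(R_{i+1}).
\]
\end{proposition}

We prove the theorem in three steps. Write $T=T(\eps)$ and assume $T\ge2$.

\subsection{\emph{Step 1:} Choosing a Scale of Progress}

Put $J_t=\sum_sV_t(s)$ and $\delta_t=J_t-J_{t-1}$. For $1\le t\le T$, contraction and \eqref{eq:mono} give $\delta_t\ge\|FV_{t-1}-V_{t-1}\|\ge\eps/H$. The $\delta_t$ sum to at most $2kH$. Hence $T\le e^L$, and $\alpha:=\log T/(2L)\le1/2$.

Let $U(\xi)$ count the rounds $t\le T$ with $\delta_t\ge\xi$. Choose $\delta>0$ to maximize $U(\delta)\delta^\alpha$, and write $U=U(\delta)$. The maximizer is one of the $\delta_t$. Comparison with $\xi=\eps/H$ and with $\xi=R\delta$ gives
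\[
U\ge Te^{-\alpha L}=\sqrt T,\qquad U(R\delta)\le UR^{-\alpha}\quad(R>0).
\]
The steps smaller than $R\delta$ sum to at most $\int_0^{R\delta}U(\xi)\,d\xi\le2\delta UR^{1-\alpha}$. Cut the time axis at every step of size at least $R\delta$, and whenever the running sum of the smaller steps passes a multiple of $R\delta$. This proves:
\begin{equation}\label{eq:intervals}
\text{$\{0,\dots,T\}$ splits into at most $1+3UR^{-\alpha}$ intervals on which $J$ varies by at most $R\delta$.}
\end{equation}

\subsection{\emph{Step 2:} Extracting a Monotone Set}

Let $\pi_t$ be a deterministic optimal coarse policy for $\Pi_t$, with matrix $P_t$. The entries of $\mu_t=\mathbf 1^\top(I-P_t)^{-1}$ lie in $[1,kH]$, and
\[
\delta_t=\sum_s\mu_t(s)A(\pi_t(s),V_{t-1}).
\]
For each of the $U$ rounds with $\delta_t\ge\delta$, choose a bottleneck $s$ whose term is at least $\delta/k$. Write $a_t=\pi_t(s)$ and $\rho_t=A(a_t,V_{t-1})\in[\eps/(kH)^2,2H]$. Actions of $\Pi_{t-1}$ have no positive advantage at $V_{t-1}$. So $a_t$ comes from $\sigma_t$, and it maximizes $A(\cdot,V_{t-1})$.

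Let $e_t=1-p_{a_t}(s)\in[1/H,1]$. Then $\bar p_t=p_{a_t}/e_t$ is a probability vector on the set $\mathcal E$ formed by $\dagger$ and the exits of $s$. Classify the rounds by the following data:
\begin{itemize}\itemsep0pt
\item the bottleneck $s$, and a point $y_0\in\mathcal E$ at which $\bar p_t$ is largest;
\item the integer parts of the base-$5/4$ logarithms of $\mu_t(s)$, $\rho_t$ and $e_t$;
\item for each $y\in\mathcal E$, the least integer power of two $q_y\ge\max\{\bar p_t(y),1/(kH)\}$.
\end{itemize}
There are at most $\chi=CkL^{d+4}$ classes. Fix one with at least $U/\chi$ rounds, and let $\mu,\rho,e$ be the minima of $\mu_t(s),\rho_t,e_t$ over it. Then $\mu\rho\ge(4/5)^2\delta/k$. For $y\in\mathcal E\setminus\{y_0\}$ define
\[
g_t(y)=\frac{\bar p_t(y)}{q_y},\qquad Z(V)(y)=\frac{3k}{\delta}\,\mu e\,q_y\bigl(V(y)-V(y_0)\bigr),\qquad z_t=Z(V_{t-1}).
\]
Pad with zeros if necessary, so that $(g_t,z_t)\in[0,1]^d\times\R^d$.

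Let $t'<t$ belong to the class. Since $a_{t'}$ was greedy, $A(a_t,V_{t'-1})\le\rho_{t'}$. Since $a_{t'}$ is still in the pool, $A(a_{t'},V_{t-1})\le0$. Therefore
\begin{align*}
\sum_{y\in\mathcal E}(\bar p_t-\bar p_{t'})(y)\,(V_{t-1}-V_{t'-1})(y)
&=\frac{\rho_t-A(a_t,V_{t'-1})}{e_t}+\frac{\rho_{t'}-A(a_{t'},V_{t-1})}{e_{t'}}\\
&\ge\frac{\rho_t-\rho_{t'}}{e_t}+\frac{\rho_{t'}}{e_{t'}}\ \ge\ \Bigl(\frac45-\frac14\Bigr)\frac\rho e .
\end{align*}
The entries of $\bar p_t-\bar p_{t'}$ sum to zero, so multiplying the left side by $3k\mu e/\delta$ gives $\langle g_t-g_{t'},z_t-z_{t'}\rangle$. This is at least $3\cdot\frac{16}{25}\cdot\frac{11}{20}>1$. Thus Proposition~\ref{prop:pack} applies to the class.

\subsection{\emph{Step 3:} Covering and Counting}

Take an interval from \eqref{eq:intervals}. Let $t'$ be its first member of the class and $t$ a later one. Put $\Delta=V_{t-1}-V_{t'}\ge0$, so that $\|\Delta\|\le R\delta$. The actions of $\pi_{t'}$ remain available at time $t-1$, which gives $\Delta\ge P_{t'}\Delta$. By Proposition~\ref{prop:var} and $\bar p_{t'}(y)\le\bar p_{t'}(y_0)$,
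\[
\mu e\,\bar p_{t'}(y)\,|\Delta(y)-\Delta(y_0)|\le3k^2\|\Delta\| .
\]
Also $q_y\le2\bar p_{t'}(y)+2/(kH)$ and $\mu e\le kH$. Hence $\|z_t-Z(V_{t'})\|\le24k^3R$. Two sets of diameter $Ck^3R$ therefore cover the points of each interval, one of them being $\{z_{t'}\}$. Rescaling $R$ and using $\alpha\le1/2$, we get
\[
\cov(R)\le2+Ck^2UR^{-\alpha}\qquad(R>0).
\]
For a number $M\ge2$, set $R_{i+1}=(MR_i^{3d})^{1/\alpha}$ for $0\le i<d$. Proposition~\ref{prop:pack} gives
\[
U/\chi\le C\bigl(R_d^{3d}+k^2U/M\bigr).
\]
With this $C$, take $M=2Ck^2\chi$. Then $U\le2C\chi R_d^{3d}$, while $\log R_d\le C\alpha^{-d}\log M$. Consequently
\[
\log T\le2\log U\le C\alpha^{-d}\log(kL)=C\Bigl(\frac{2L}{\log T}\Bigr)^d\log(kL),
\]
and Theorem~\ref{thm:upper} follows. \qed

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For each $d\ge2$ there is $c_d>0$ with the following property. For all large $H$ there are an MDP and a one-policy initial pool for which Algorithm~1, with ties broken by a fixed order on the actions, has
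\[
T(1)\ge\exp\bigl(c_d(\log H)^{d/(d+1)}(\log\log H)^{1/(d+1)}\bigr).
\]
The MDP has constant discount $1-1/H$, at most $(\log H)^2$ bottlenecks and $d$ exits. If $d+1$ exits are allowed, it can be taken to have $(\log H)^{O(1)}$ states and actions, and the same bound then holds for all tie-breaking and discarding rules.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives the main result.

\begin{corollary}
Fix $c,d\ge2$ and let $\eps\in[1/H,1]$. Over all MDPs with horizon $H$, $d$ exits and at most $(\log H)^c$ bottlenecks, and all initial pools, the largest value of $T(\eps)$ without discarding is $\exp\Theta\bigl((\log H)^{d/(d+1)}(\log\log H)^{1/(d+1)}\bigr)$ as $H\to\infty$.
\end{corollary}

We describe two building blocks, assemble a counter, analyze its run, and choose its parameters. The same counter is used again in Section~\ref{sec:transfer}.

\subsection{\emph{Step 1:} Networks and Selectors}

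A \emph{network} has one equation $v=\max_a(r_{v,a}+\sum_{v'}w_{v,a,v'}v')$ for each node $v$. The weights of each action are nonnegative and sum to at most $1$. We use the same letter for a node and its value. A network is an undiscounted MDP with termination, and Algorithm~1 applies once some nodes are declared bottlenecks.

\begin{proposition}\label{prop:real}
Let a network have $n_0$ nodes and rewards bounded in absolute value by $R\ge1$. Suppose that every cycle contains a node at which the weights of every action sum to at most $1-h$, where $0<h\le1/2$. For each $H\ge n_0R/h$ there is an MDP with discount $1-1/H$ and rewards in $[-1,1]$ on which Algorithm~1 has the same runs, the value of each node being multiplied by a fixed factor in $[1/2,1]$. Its graph is the same apart from self-loops and moves to terminal states.
\end{proposition}

\begin{proposition}\label{prop:sel}
Let $M\ge2$ be a power of two and $\omega>0$. There is an acyclic network with inputs $X,Y$, made of $O(\log M)$ consecutive layers of bounded width and with rewards $O(M\omega)$, whose deterministic policies give exactly the outputs
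\[
Y+\frac{\omega}{M}\Bigl(\bigl(c+\tfrac12\bigr)u-\frac{c^2}{2}\Bigr),\qquad u=\frac{X-Y}{\omega},\qquad c=0,\dots,M-1 .
\]
\end{proposition}

A \emph{selector} of size $M$, unit $\omega$ and gap $g$ is this network multiplied by the \emph{weight} $2Mg/\omega$. Under choice $c$ its output is $-g(u-c)^2$ plus a quantity independent of $c$, so the best choice is one nearest to $u$. Each output is affine in $X,Y$. Its coefficients are nonnegative and sum to the weight, and its constant term is at most $gM^2$ in absolute value.

\subsection{\emph{Step 2:} The Counter}

The counter has $n$ levels $j=0,\dots,n-1$, with $n$ large. Its base $b=m+1$ is a power of two. Level $j$ has amplitude $\kappa_j=K^j$, where $K\ge b^4$. It contains $b$ \emph{active} bottlenecks: a reference $y_j$ and \emph{switches} $x_{j,1},\dots,x_{j,m}$. Put
\[
N=nb,\qquad W=K^{2n},\qquad \Omega_j=8b^{2n}\kappa_j,\qquad \omega_0=\frac1{16N^2},\qquad \nu=\frac{\omega_0}{32},\qquad \tau=\frac{\nu}{4M_0^2},
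\]
where $M_0$ is the least power of two that is at least $2W/\omega_0+1$.

\paragraph{Signals.} Level $j$ watches at most $q$ disjoint intervals of higher levels, called its \emph{groups}. It may also watch a further set of higher levels, called its \emph{far levels}. For a group $I$ with least element $l_0$, put $\omega_I=\kappa_{l_0}/(4qm)$, and $w_l=\omega_Ib^{l-l_0}/\kappa_l$ for $l\in I$. Then $m\sum_{l\in I}w_l\le1/(2q)$. Let $\bar v$ be the average of the $N$ active bottlenecks, and define
\[
Y_j=\frac{\bar v}2+\sum_I\sum_{l\in I}mw_ly_l,\qquad X_{j,I}=Y_j+\sum_{l\in I}w_l\sum_{i=1}^m(x_{l,i}-y_l).
\]
Each of these is a nonnegative combination of active bottlenecks with total weight at most $1$. We compute it by a chain of $O(N)$ further bottlenecks, each with one action and two exits.

\paragraph{Clusters.} The cluster of level $j$ computes a sum $G_j$ of three kinds of terms.
\begin{itemize}\itemsep0pt
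\item For each group $I$, a selector with inputs $X_{j,I},Y_j$, size $b^{|I|}$, unit $\omega_I$ and gap $4\kappa_j$.
\item A \emph{detector}: the selector with inputs $Y_j+W$ and $0$, size $M_0$, unit $\omega_0$ and gap $\tau$.
\item An \emph{outer term}, specified later. It is a maximum of affine \emph{pieces} whose coefficients are nonnegative with sum at most $1/8$, and whose constant terms are at most $W/8$ in absolute value.
\end{itemize}
We require, for every group,
\begin{equation}\label{eq:K}
K^{l_0-j}\ge\max\{b^{4|I|},\,128q^2m\,b^{|I|}\}.
\end{equation}
The group selectors then have total weight at most $1/4$. The detector has weight $1/(64M_0)$. So all the weights in $G_j$ sum to at most $1/2$, and an interior node can compute $2G_j$.

A policy in the cluster replaces $G_j$ by a monotone affine function $\lambda\le G_j$ of the bottleneck values. We call it the \emph{line} of the policy. Its constant term is at most $4qK^{n-1}+1+W/8\le W/4$ in absolute value.

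\paragraph{Active bottlenecks.} The reference has the single action $y_j=G_j$. The switch $x=x_{j,i}$ has \emph{rank} $\ell=jm+i$. Its actions, called \emph{stages}, are
\[
x=(1-h_r)x+h_r(G_j+\beta_r),\qquad r=0,\dots,\ell,
\]
where
\[
(h_r,\beta_r)=(8^{-r},\,4\tau r)\quad(r<\ell),\qquad (h_\ell,\beta_\ell)=(5\cdot8^{-\ell}\tau/\kappa_j,\ \kappa_j).
\]
Only the last stage has a significant bonus; the other bonuses are at most $4\tau N\le\nu$. In a coarse solution $V_t$, the value of $y_j$ is the largest $\lambda(V_t)$ in the pool, and the value of $x$ is the largest $\lambda(V_t)+\beta$. (A stochastic policy contributes a mixture of lines and a bonus in $[0,\kappa_j]$.) It follows that $\|V_t\|\le W$, so the detector's argument $u$ always lies in $[0,M_0-1]$.

The active bottlenecks read $G_j$ as half of the node $2G_j$, and every cycle passes through one of them. Proposition~\ref{prop:real} thus applies with $h=\frac12\min h_r$ and $R=O(W)$. It realizes the counter for every $H$ above a threshold $H_0$ with
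\begin{equation}\label{eq:H}
\log H_0=O(N+n\log K).
\end{equation}

\subsection{\emph{Step 3:} The Run}

The arguments in this subsection allow arbitrary ties and discarding. Lemma~\ref{lem:read} will assign a digit to each level at each time $t\ge1$; at time $0$ we declare all digits zero. We will arrange that the outer term of each level $j$ has the following property.

\begin{quote}
\textbf{(O)} Let $t\ge1$, and let $\sigma$ be a member of $\Pi_0$ or one of $\sigma_1,\dots,\sigma_{t-1}$. If $\sigma=\sigma_{t'}$ and the digits of the far levels stayed constant from time $t'-1$ to time $t-1$, then $\sigma$ and $\sigma_t$ use the same outer piece. In every other case, the outer term of $\sigma_t$ exceeds that of $\sigma$ by at least $\Omega_j$, both at $V_{t-1}$ and at $V_t$.
\end{quote}

This is not circular. Property (O) for round $t$ mentions digits only up to time $t-1$, and it suffices to define the digits at time $t$.

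The \emph{mode} of $\sigma_t$ at level $j$ consists of its choices in the group selectors and its outer piece. Policies of $\Pi_0$ have no mode. The \emph{current} mode at time $t$ is that of $\sigma_{t+1}$. A level is \emph{fresh} at time $t$ if some policy in $\Pi_t$ has the current mode, and \emph{stale} otherwise. At time $0$ all levels are stale, and by (O) all lines in the pool are at most $G_j-\Omega_j$.

\begin{lemma}\label{lem:read}
The following hold at each time $t\ge1$ and each level $j$.
\begin{enumerate}\itemsep0pt
\item[(a)] For each switch $x$, either $x-y_j\in[0,\nu]$ (the switch is \emph{off}) or $x-y_j\in[\kappa_j-\nu,\kappa_j]$ (it is \emph{on}). There is a set of policies among $\sigma_1,\dots,\sigma_t$ such that a switch is on exactly when one of them gives it its last stage. At a fresh level, this set consists of the policies in $\Pi_t$ with the current mode.
\item[(b)] Let the \emph{digit} $D_l$ be the number of on switches at level $l$. In the selector of group $I$, the current mode chooses $D_I=\sum_{l\in I}b^{l-l_0}D_l$. A line in the pool is at least $G_j-\nu$ if it has the current mode, and at most $G_j-3\kappa_j$ otherwise.
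\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $j$. By (a) at the higher levels, $X_{j,I}-Y_j$ is within $\nu/(2q)$ of $\omega_ID_I$. For a line $\lambda$ with group choices $c_I$, put $\Lambda(\lambda)=4\kappa_j\sum_I(c_I-D_I)^2$. If $\lambda,\lambda'$ use the same outer piece, then
\begin{equation}\label{eq:lines}
\bigl|\lambda(V_t)-\lambda'(V_t)+\Lambda(\lambda)-\Lambda(\lambda')\bigr|\le\nu/2 .
\end{equation}
Indeed, the errors in the signals contribute at most $\nu/4$, and the detector at most $\tau M_0^2=\nu/4$.

The choices in the group selectors and the detector change a line by at most $4\kappa_jb^{2n}+1<\Omega_j-\kappa_j$. By (O), only policies with the outer piece of $\sigma_t$ can therefore determine the value of an active bottleneck. Among these, only the ones with least $\Lambda$ matter, because $\Lambda$ is a multiple of $4\kappa_j$ and bonuses are at most $\kappa_j$. Their lines agree to within $\nu/2$. This gives the dichotomy in (a) and identifies the set of policies.

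By \eqref{eq:lines}, an optimal line has $\Lambda=0$. Part (b) now follows from \eqref{eq:lines} and from (O) for round $t+1$. At a fresh level, (O) shows that $\sigma_t$ and $\sigma_{t+1}$ use the same outer piece, and the least $\Lambda$ is $0$. This proves the last claim of (a).
\end{proof}

A switch \emph{fires} at time $t\ge1$ if it is off and $\sigma_{t+1}$ gives it its last stage.

\begin{lemma}\label{lem:fire}
At a stale level, $\sigma_{t+1}$ gives every switch stage $0$. At a fresh level, it gives every on switch its last stage. If a switch fires at time $t$, then all levels are fresh at time $t$, and that switch has the least rank among all off switches.
\end{lemma}

\begin{proof}
For a switch $x$ of level $j$ and rank $\ell$, let $E=V_t(x)-G_j(V_t)\le\kappa_j$. The policy $\sigma_{t+1}$ chooses the stage $r$ that maximizes $h_r(\beta_r-E)$. We need three cases.
\begin{enumerate}\itemsep0pt
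\item[(i)] If $E\le-\tau$, it chooses stage $0$. That stage gives $|E|$, and the others give at most $|E|/8+5\tau/8$.
\item[(ii)] If $\beta_{r-1}-\tau/4\le E\le\beta_{r-1}$ with $1\le r\le\ell$, it chooses stage $r$. In units of $8^{-r}\tau$, stage $r$ gives at least $4$, earlier stages at most $2$, and later stages at most $9/8$.
\item[(iii)] If $E>\nu$, it chooses the last stage, since all the others give negative numbers.
\end{enumerate}
The first two claims follow from (i), (iii) and Lemma~\ref{lem:read}.

Call round $t+1$ \emph{loud} if at time $t$ some level is stale or some switch fires, and \emph{quiet} otherwise. Round $1$ is loud. In a loud round some active bottleneck gains at least $1/2$: either the reference of a stale level or the firing switch. Here we use \eqref{eq:mono} and the monotonicity of lines. Hence every $Y_j$ gains at least $1/(4N)$, and every detector argument $u$ gains at least $4N$. At all later times, a detector choice made in that round or an earlier round loses at least
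\begin{equation}\label{eq:old}
\tau\bigl((4N-\tfrac12)^2-\tfrac14\bigr)\ge(4N+1)\tau
\end{equation}
against the best choice.

In a quiet round, Lemma~\ref{lem:read} gives $\lambda(V_t)+\beta\le V_t(s)+2\nu$ for every active $s$ and every policy in $\Pi_{t+1}$ (with $\beta=0$ at references). Lines have total weight at most $1/2$, so $\|V_{t+1}-V_t\|\le4\nu=\omega_0/8$. No switch changes its status, so the current modes do not change, and all levels are fresh at time $t+1$. Each detector argument moves by at most $1/8$. The line of $\sigma_{t+1}$ is therefore within $\tau/4$ of $G_j$ at time $t+1$.

Suppose now that round $t_0$ is loud and is followed by $r\ge0$ quiet rounds. We claim that every off switch has rank at least $r$ and receives stage $r$ in round $t_0+r+1$. Consider the contributions $\lambda+\beta$ to such a switch at time $t_0+r$. Policies without the current mode contribute at most $G_j-2\kappa_j$. Policies with the current mode do not use the last stage, because the switch is off. By \eqref{eq:old}, those from rounds up to $t_0$ contribute at most $G_j-\tau$. For $r=0$, case (i) applies. For $r\ge1$, by induction the remaining policies use stages among $0,\dots,r-1$. The newest is in the pool and uses stage $r-1$, which is not the last stage. So case (ii) applies, and the claim follows.

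A firing switch thus has rank $r\ge1$, and no off switch has smaller rank. The preceding round was quiet, so all levels are fresh.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that, for each $j$, every level above $j$ is far or belongs to a group. Then $T(1)>b^{n-1}$ in the MDP that realizes the counter.
\end{lemma}

\begin{proof}
Two facts follow from Lemmas~\ref{lem:read} and~\ref{lem:fire} by induction on time.

First, the on switches of a level always form an initial segment $x_{j,1},\dots,x_{j,D_j}$. The switches to which a new policy gives the last stage are either none, or the on switches together with at most the first off switch. Each later set of on switches is a union of such sets.

Second, if a switch is on at a fresh level, then it fired at an earlier time in the same mode. By Lemma~\ref{lem:read}(b) and (O), all digits above its level were the same at that time.

Let $C_t=\sum_jb^jD_j$ be the count at time $t$. Suppose a switch fires at time $t$ and $C_t\ge1$. Let $j$ be the lowest level with $D_j>0$. All levels are fresh, so $x_{j,D_j}$ fired at some time $t'<t$ with the same higher digits. It was then the off switch of least rank. So digit $j$ was smaller by one and all lower digits were $m$, which means $C_{t'}=C_t-1$.

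The first firing at level $n-1$ has count $b^{n-1}-1$. It is therefore preceded by firings at all smaller counts, and $x=x_{n-1,1}$ is off for $1\le t\le b^{n-1}$. At these times $V_t(x)\le G_{n-1}(V_t)+\nu$, whereas $V^*(x)=G_{n-1}(V^*)+\kappa_{n-1}$. The error exceeds $2$ in the network, and hence exceeds $1$ in the MDP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $b$ large, $n=b^d$, $K=b^{4b}$ and $q=d$. The groups of level $j$ are the nonempty sets among
\[
\{l<n:\ b^{i-1}\le l-j<b^i\},\qquad i=1,\dots,d-1 .
\]
They satisfy \eqref{eq:K}. The levels with $l-j\ge b^{d-1}$ are far, and for them $\kappa_l\ge b^{4n}\kappa_j$.

The outer term is a function of $Y_j$ alone, computed by one node with an action for each piece. So an active bottleneck has at most $d$ exits, namely $Y_j$ and the $X_{j,I}$. We define the pieces while following the first $b^{n-1}$ rounds. Begin with the constant pieces $-\Omega_j$ and $0$, and let $\Pi_0$ consist of a policy that uses $-\Omega_j$ at every level. Then $\sigma_1$ uses stage $0$ everywhere, so all digits are zero at time $1$.

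Suppose a far digit changes between times $t-1$ and $t$. Some $x_{l,i}-y_l$ then changes by at least $\kappa_l/2$. All values are nondecreasing, so $Y_j$ gains at least $b^{4n}\kappa_j/(4N)$. Let $\bar Y$ be the midpoint of its two values. Add the piece obtained from the latest one by adding
\[
b^{-n}(Y_j-\bar Y).
\]
At earlier times the new piece is strictly worse than its predecessor, so it does not alter the run so far. From time $t$ on it is better by at least $b^{3n}\kappa_j/(8N)\ge\Omega_j$. This gives (O). At most $b^{n-1}$ pieces are added, so slopes are at most $1/b\le1/8$ and constant terms are at most $W/8$ in absolute value.

Lemma~\ref{lem:count} gives $\log T(1)\ge(b^d-1)\log b$. By \eqref{eq:H}, $\log H_0\le Cb^{d+1}\log b$ for some $C=C(d)\ge1$. Given $H$, let $b$ be the largest power of two for which this bound is at most $\log H$. Then
\[
b^d\log b=\Theta\bigl((\log H)^{d/(d+1)}(\log\log H)^{1/(d+1)}\bigr).
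\]
The number of bottlenecks is $O(dnN)=O(db^{2d+1})$, which is at most $(\log H)^2$ for large $H$.

For the last assertion, make the far levels into a $d$-th group, which also satisfies \eqref{eq:K}. Keep only the two constant outer pieces. This uses one more exit. The MDP no longer depends on the run, and it has $(\log H)^{O(1)}$ states and actions. \qed

\section{Transfer and Discarding}\label{sec:transfer}

\subsection{Transfer Between Problems That Differ in One Reward}

A graph of bounded pathwidth can be halved recursively, removing a bounded number of states at each cut. Such a graph has small bottleneck sets at every scale. In the following family the tasks also share their states, actions and dynamics, so no matching errors can occur in transfer.

\begin{theorem}\label{thm:transfer}
For all large $n$ there are $2^n$ MDPs that differ only in the reward at one state. They have $O(n^3)$ states, bounded pathwidth, $O(n)$ bottlenecks, three exits and $\log H=O(n^2)$. With any tie-breaking and discarding, $T(1)>2^{n-1}$ in each of the following cases:
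\begin{enumerate}\itemsep0pt
\item[(a)] on any one task, if each policy in $\Pi_0$ is the uniform policy, is optimal for another task, or was produced by a round of Algorithm~1 on another task;
\item[(b)] on all but at most $n|\Pi_0|$ tasks, for an arbitrary pool $\Pi_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=2$, $q=1$ and $K=2^{4n}$. All levels above $j$ form one group, and \eqref{eq:K} holds. In task $\theta\in\{0,\dots,2^n-1\}$, a goal bottleneck pays $\theta K^{n+1}\le W$ and terminates. The outer term is the selector with inputs this value and $0$, size $2^n$, unit $K^{n+1}$ and gap $4\Omega_j$. Its weight is at most $64\cdot8^n/K^2\le1/8$, and its constant terms are at most $32K^n\le W/8$ in absolute value.

A policy induces a distribution on the choices $c$ of each outer selector. Call it \emph{tuned} to $\theta$ if $\Pr(c=\theta)>3/4$ at some level. In task $\theta$ every $\sigma_t$ chooses $c=\theta$, and a policy not tuned to $\theta$ loses $4\Omega_j\,\mathbb E(c-\theta)^2\ge\Omega_j$ at each level. So (O) holds, and Lemma~\ref{lem:count} applies, unless $\Pi_0$ contains a policy tuned to $\theta$. None of the policies in (a) is tuned to $\theta$. Any policy is tuned to at most $n$ tasks, which gives (b).

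It remains to arrange the levels in a corridor. Write $x_j=x_{j,1}$. The group signal of level $j$ is $\bar v/2+X_j'$, where
\[
X_j'=\tfrac14x_{j+1}+(2/K)X_{j+1}',\qquad X'_{n-1}=0 .
\]
The same recursion with $y$ in place of $x$ gives $Y_j$. Accumulate $\bar v$ along one chain of bottlenecks, copy it back along a second, and copy the goal value along a third. Give each level its own terminal state. Each level now has $O(1)$ bottlenecks and communicates only with adjacent levels. Its cluster consists of at most three selectors of bounded width, with $O(n^2)$ nodes in total. This gives the size and the pathwidth, and \eqref{eq:H} gives the horizon.
\end{proof}

\subsection{Keeping Only the Newest Policy}

Theorem~\ref{thm:upper} fails if old policies are dropped.

\begin{proposition}
There is $c>0$ such that, for all large $H$, some MDP with two exits, $O(\log H)$ bottlenecks and $O(\log^2H)$ states has $T(1)\ge H^c$ under the rule $\Pi_t=\{\sigma_t\}$, from a suitable initial policy.
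\end{proposition}

\begin{proof}
Take $b=2$, $q=1$ and $K=2^8$. Level $j<n-1$ has the single group $\{j+1\}$, and there are no far levels. Use the two constant outer pieces and the initial policy from the proof of Theorem~\ref{thm:lower}. Then \eqref{eq:K} and (O) hold, and $\log H_0=O(n)$. Computing $\bar v$ only once, we need $O(n)$ bottlenecks and $O(n^2)$ states.

A switch is now on at time $t$ exactly when $\sigma_t$ gives it its last stage. For $t\ge2$, level $j$ is stale exactly when digit $j+1$ has just changed. By Lemma~\ref{lem:fire}, switches turn on only by firing, and turn off exactly when their level is stale. When the switch of level $j$ fires, all lower switches are on. Levels $j-1,\dots,0$ then become stale and turn off in successive rounds, during which nothing fires. The count therefore rises by exactly one between consecutive firings. As in Lemma~\ref{lem:count}, $T(1)>2^{n-1}$, and we may take $n=\Theta(\log H)$.
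\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Decomposition Methods}

Kushner and Chen \cite{KC} applied Dantzig--Wolfe decomposition to MDPs, and Dean and Lin \cite{DL} combined it with abstraction. Hauskrecht et al.\ \cite{Haus} and Parr \cite{Parr} studied sets of local policies that cover the possible boundary values. Guestrin and Gordon \cite{GG} gave a finitely convergent decomposition method for factored problems that reuses stored plans. The coarse MDP, the recompression loop and the transfer setting used here come from \cite{BM}. We know of no earlier bound for this loop that is subpolynomial in the horizon and independent of cluster size. Nor do we know of an earlier superpolynomial lower bound for it on MDPs.

In dual form, Algorithm~1 is a multi-cut version of Kelley's method \cite{Kel}. For general convex functions that method can be exponentially slow in the dimension \cite[Section~3.3]{Nes}. Our cuts are far more constrained: each is a Bellman inequality in at most $d+1$ variables. For the related method of dual dynamic programming, the bounds in \cite{Lan,Lec} grow like a dimension-dependent power of $1/\eps$.

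\subsection{Policy Iteration}

Exponential lower bounds for Howard's algorithm were proved by Fearnley \cite{Fea} and, with discounting, by Hollanders et al.\ \cite{Hol}, building on Friedmann's work on games \cite{Fri}. Zhong and Ye \cite{ZY} recently obtained them for deterministic MDPs. If every state of such an example is a bottleneck, Algorithm~1 without discarding needs no more rounds than there are state-action pairs. Our counter must instead keep producing coarse actions that have never been seen.

\subsection{Techniques}

Several ingredients come from earlier work.
\begin{itemize}\itemsep0pt
\item Storing a bit in a slow loop, and delaying it by a sequence of slightly better actions, adapt the cycle gadgets and deceleration lanes of \cite{Fri,Fea}.
\item Proposition~\ref{prop:sel} is a monotone form of the folding constructions of Ben-Tal and Nemirovski \cite{BN} and Yarotsky \cite{Yar}.
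\item Writing progress as a sum of occupation measures times advantages is standard; see Ye \cite{Ye}.
\item Proposition~\ref{prop:pack} sorts points by their number of significant directions. This follows the spirit of the stratification of monotone maps \cite{AA} and of quantitative stratification \cite{CN}.
\end{itemize}

\section{Discussion}\label{sec:disc}

With a fixed number of exits and polylogarithmically many bottlenecks, keeping old policies reduces the worst case of recompression from a power of the horizon to a subpolynomial function, whose logarithm we have determined up to a constant factor. Bounded pathwidth and a large library of related solutions do not make the number of rounds polynomial in the number of states.

The lower bounds concern the algorithm; the examples can still be solved by linear programming. They use very small transition probabilities, and they treat one pair of scales with exact solves on both sides. Three questions remain open. We have no matching lower bound for $d=1$. We do not know the correct dependence on $k$ when $k$ is much larger than a power of $\log H$. Finally, for MDPs of polylogarithmic size with $d\ge3$ exits, our results only place the exponent of $\log H$ between $(d-1)/d$ and $d/(d+1)$.

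\appendix

\section{Proofs for the Upper Bound}

\subsection{Proof of Proposition~\ref{prop:var}}

Let $(S_i)$ be the chain with matrix $P$, absorbed at $\dagger$. Then $\Delta(S_i)$ is a nonnegative supermartingale with at most $k+1$ possible values. Let $v<v'$ be consecutive values. By Doob's upcrossing inequality, the expected number of upcrossings of $[v,v']$ is at most $v/(v'-v)$. The number of downcrossings exceeds the number of upcrossings by at most one. Summing over the at most $k$ gaps, the expected total variation of $\Delta(S_i)$ is at most $(2k+1)\|\Delta\|$. The left side of the proposition is the sum of this expectation over the $k$ starting states. \qed

\subsection{Proof of Proposition~\ref{prop:pack}}

Distances are Euclidean. For $x=(g,z)\in\mathcal X$ and $1\le i\le d$, put
\[
\mathcal G_i(x)=\{g':(g',z')\in\mathcal X,\ |z'-z|\le2R_i\},\qquad \eta_i=\frac1{16R_i}.
\]
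The \emph{index} of $x$ is the least $i\in\{0,\dots,d-1\}$ such that $\mathcal G_{i+1}(x)$ lies within $\eta_{i+1}$ of an $i$-dimensional affine subspace. If there is no such $i$, the index is $d$. Let $\mathcal Y$ be a nonempty set of points of index $i$ whose $z$-coordinates have diameter at most $R_{i+1}$. It suffices to show $|\mathcal Y|\le CR_i^{3i}$.

Suppose $i<d$. Fix $(g_0,z_0)\in\mathcal Y$ and a subspace $\mathcal A$ witnessing its index. Let $Q$ be the orthogonal projection onto the direction space of $\mathcal A$. Let $\mathcal Y^+$ consist of the points of $\mathcal X$ with $|z-z_0|\le2R_{i+1}$. It contains every point whose $z$-coordinate is within $2R_i$ of that of a point of $\mathcal Y$. For two points of $\mathcal Y^+$, the components orthogonal to $\mathcal A$ contribute at most $2\eta_{i+1}\cdot4R_{i+1}=1/2$ to the inner product. Thus
\begin{equation}\label{eq:proj}
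\langle Q(g-g'),Q(z-z')\rangle\ge\tfrac12\qquad\text{for distinct points of }\mathcal Y^+ .
\end{equation}
For $i=d$ the same holds with $\mathcal A=\R^d$, $Q=I$ and $\mathcal Y^+=\mathcal X$. If $i=0$, then \eqref{eq:proj} forces $|\mathcal Y|=1$. Assume from now on that $i\ge1$.

Let $x\in\mathcal Y$. The set $\mathcal G_i(x)$ lies within $\eta_i/2$ of $\mathcal A$, but not within $\eta_i$ of any $(i-1)$-dimensional affine subspace. So $Q\mathcal G_i(x)$ has width at least $\eta_i$ in every direction of the range of $Q$. John's theorem says that a convex body in $\R^i$ contains an ellipsoid whose $i$-fold dilate about its center contains the body. Hence the convex hull of $Q\mathcal G_i(x)$ contains an $i$-dimensional ball of radius $r=\eta_i/(2d)$. Call its center $c_x$.

Let $x=(g,z)$ and $x'=(g',z')$ in $\mathcal Y$ satisfy $|c_x-c_{x'}|\le r$, and put $u=Q(z'-z)$. There are points $(g_1,z_1),(g_2,z_2)\in\mathcal Y^+$ with $|z_1-z|\le 2R_i$, $|z_2-z'|\le2R_i$ and
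\[
\langle Qg_1-c_x,u\rangle\ge r|u|,\qquad\langle Qg_2-c_{x'},u\rangle\le-r|u| .
\]
By \eqref{eq:proj},
\[
0\le\langle Q(g_2-g_1),Q(z_2-z_1)\rangle\le-r|u|+4R_i\sqrt d,
\]
so $|u|\le CR_i^2$. Inequality \eqref{eq:proj} also shows that the points $Qz$ of $\mathcal Y$ are at least $1/(2\sqrt d)$ apart. By comparing volumes, at most $CR_i^{2i}$ points of $\mathcal Y$ have their centers in any one set of diameter $r$. The centers lie in $Q[0,1]^d$, which is covered by $CR_i^i$ such sets. \qed

\section{Proofs for the Building Blocks}

\subsection{Proof of Proposition~\ref{prop:real}}

Call a node \emph{leaky} if the weights of each of its actions sum to at most $1-h$. Put $\gamma=1-h/n_0$, so that $\gamma^{n_0}\ge1-h\ge1/2$. Let $\ell(v)$ be the largest number of nodes on a path from $v$ that avoids leaky nodes; it is $0$ if $v$ is leaky. Multiply the value of each node $v$ by $\gamma^{\ell(v)}$. A weight from $v$ to $v'$ is then multiplied by $\gamma^{\ell(v)-\ell(v')}$. This factor is at most $\gamma$ if $v$ is not leaky, and at most $\gamma^{1-n_0}$ if it is. The weights of every action now sum to at most $\gamma$.

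Next replace each equation $v=f$ by $v=(1-1/R)v+f/R$. The rewards now lie in $[-1,1]$, and the weights of each action sum to at most $1-h/(n_0R)\le1-1/H$. Divide the weights by $1-1/H$ to obtain transition probabilities, and send the remaining probability to a terminal state. The two transformations rescale values as stated and multiply all advantages at a given bottleneck by the same positive constant. They therefore preserve the runs of Algorithm~1. \qed

\subsection{Proof of Proposition~\ref{prop:sel}}

Define networks recursively by $\Phi_{1,\omega}(X,Y)=(X+Y)/2$ and
\[
\Phi_{M,\omega}(X,Y)=\Phi_{M/2,\,\omega/2}\Bigl(\max\{X,Y\}-\frac{M\omega}8,\ \frac{X+Y}2\Bigr)+\frac{M\omega}{32}.
\]
Put $v=(X-Y)/\omega$. We claim that the deterministic policies of $\Phi_{M,\omega}$ give exactly
\[
\frac{X+Y}2+\frac\omega M\Bigl(av-\frac{a^2}2\Bigr),\qquad a=-\frac{M-1}2,\ -\frac{M-3}2,\ \dots,\ \frac{M-1}2 .
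\]
This is clear for $M=1$. Choosing $X$ or $Y$ in the displayed maximum passes $\pm v-M/4$ to the smaller network in place of $v$. If the smaller network uses $a'$, the output is
\[
\frac{X+Y}2\pm\frac{\omega v}4-\frac{M\omega}{32}+\frac\omega M\Bigl(a'\bigl(\pm v-\tfrac M4\bigr)-\frac{a'^2}2\Bigr).
\]
This is the claimed expression with $a=\pm(M/4+a')$, and each $a$ arises once. Finally, subtract $\omega(M-1)/2$ from the input $X$ and put $c=a+(M-1)/2$. The outputs become those of the proposition, up to a common constant of size $O(M\omega)$, which one more reward removes. \qed

\end{document}
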